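\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Ex}[Theorem]{Example}

\begin{document}

\title{A one-variation proof of the Euler--Lagrange equation\\
on time scales with a delta indefinite integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Euler--Lagrange equation of Martins and Torres
[Comput. Math. Appl. 61 (2011), 2424--2435] for variational problems on time
scales whose Lagrangian involves a delta indefinite integral of the unknown.
It consists of one product-rule identity and one explicit variation, and it
uses no fundamental lemma, duality or maximum principle. Neither the jump
operator nor the partial derivatives of the Lagrangian need to be delta
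differentiable. We obtain the equation at every point where it was asserted,
except for the predecessor of a left-scattered final time, where we show that
it is false in general. Natural boundary conditions and the isoperimetric
multiplier rule follow from the same identity.
\end{abstract}

\section{Introduction}

Let $\mathbb{T}$ be a time scale with jump operators $\sigma$, $\rho$ and
graininess $\mu$, and let $a<b<s$ be points of $\mathbb{T}$. We consider the problem
\begin{equation}
\label{problem}
\mathcal{L}(y)=\int_a^b L\bigl(t,y^\sigma(t),y^\Delta(t),z(t)\bigr)\Delta t
\longrightarrow\mathrm{extr},
\qquad
z(t)=\int_a^t g\bigl(\tau,y^\sigma(\tau),y^\Delta(\tau)\bigr)\Delta\tau,
\end{equation}
with the boundary conditions
\begin{equation}
\label{bc}
y(a)=\alpha,\qquad y(b)=\beta.
\end{equation}
For $\mathbb{T}=\mathbb{R}$ the problem goes back to Euler (see
\cite{Fraser,Gregory}), and for $L$ independent of $z$ it is the basic problem
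of Bohner \cite{Bohner}. The general Euler--Lagrange equation is due to Martins
and Torres \cite[Theorem~4]{MT}. Our purpose is to simplify its proof.

The argument in \cite{MT} integrates by parts four times and then applies a
fundamental lemma, which is imported from the nabla calculus \cite{MTnabla} by
duality \cite{Caputo}. For the nabla problem with infinite horizon, Dryl and
Torres \cite[Theorem~3.5]{DT} reach an integral form of the equation by
transforming the terms of the first variation one by one. They conclude with a
lemma of du Bois-Reymond type, which rests on a case analysis of dense and
scattered points. One can also regard $z$ as a second state variable and appeal
to a weak maximum principle \cite{FT,HZ}. This moves the work into a more
general theorem and leaves normality to be checked.

Here a single identity, \eqref{identity} below, exhibits the gradient of
$\mathcal{L}$ with respect to $y^\Delta$. We vary $y$ once, along this gradient,
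and the first variation becomes the integral of a square. Both devices have a
classical origin. Our functions $p$ and $q$ are adjoint variables in the sense
of optimal control (cf.\ the proof of \cite[Theorem~3]{FT}). The choice of
variation is the one behind du Bois-Reymond's lemma \cite{DBR}, whose time scale
version is \cite[Lemma~4.1]{Bohner}. Our contribution is to combine them into a
direct proof that needs only the elementary rules of the delta calculus and
dispenses with two hypotheses of \cite{MT}.

The statement in \cite{MT} needs one correction. It asserts the equation on all
of $[a,b]^\kappa$, but if $b$ is left-scattered the equation can fail at
$t=\rho(b)$. We prove it at all other points of $[a,b]^\kappa$, and we prove its
integral form at $\rho(b)$ as well.

The proof is given in Subsection~\ref{sub:EL}. Free endpoints and isoperimetric
constraints are treated in Subsections~\ref{sub:nat} and~\ref{sub:iso}.
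Section~\ref{sec:ex} contains two examples that delimit the result.

\section{Preliminaries}

Intervals are intersected with $\mathbb{T}$, and $\partial_i$ is the partial
derivative in the $i$th argument. As in \cite{MT}, the admissible functions are
those of $C^1_{rd}(\mathbb{T},\mathbb{R})$, and
\[
[y](t)=\bigl(t,y^\sigma(t),y^\Delta(t),z(t)\bigr),\qquad
\{y\}(t)=\bigl(t,y^\sigma(t),y^\Delta(t)\bigr).
\]
We assume that
\begin{enumerate}
\item[(A1)] $L[y]$ and $g\{y\}$ are rd-continuous on $[a,b]$ for every admissible $y$;
\item[(A2)] $\partial_2L$, $\partial_3L$, $\partial_4L$ are continuous on
$[a,b]\times\mathbb{R}^3$, and $\partial_2g$, $\partial_3g$ are continuous on
$[a,b]\times\mathbb{R}^2$.
\end{enumerate}
These are assumptions 2--4 of \cite{MT}, with the condition on $g\{y\}$,
implicit there in the definition of $z$, written out. Continuity in (A2) is
understood jointly in all variables; Example~\ref{ex:cont} shows that continuity
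for each fixed $t$ would not suffice. We do not assume, as \cite{MT} does, that
$\sigma$ is delta differentiable or that $\partial_3L[y]$ and $\partial_3g\{y\}$
belong to $C^1_{rd}$.

\begin{Definition}
An admissible $y_*$ satisfying the constraints of a problem is a \emph{local
extremizer} if, for some $\delta>0$, it minimizes or maximizes $\mathcal{L}$
among the admissible $y$ that satisfy the constraints and $\|y-y_*\|<\delta$. Here
$\|y\|=\sup_{[a,b]^\kappa}|y^\sigma|+\sup_{[a,b]^\kappa}|y^\Delta|$.
\end{Definition}

We use only the following facts from \cite[Chapter~1]{BP}. The product rule reads
\[
(uw)^\Delta=u^\Delta w+u^\sigma w^\Delta=u^\Delta w^\sigma+uw^\Delta .
\]
Delta differentiable functions are continuous. Rd-continuous functions are
bounded on $[a,b]$ and have antiderivatives, and rd-continuity is preserved by
$u\mapsto u^\sigma$ and by substitution into a continuous function. The integral
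is linear and monotone.

An rd-continuous integrand on $[a,b]$ is extended to $\mathbb{T}$ by its values
at $a$ and $b$, so that its indefinite integrals belong to
$C^1_{rd}(\mathbb{T},\mathbb{R})$. The derivatives in the Euler--Lagrange
equation are computed from values on $[a,b]$, and so are one-sided at $a$ and
$b$. They will be taken at the points of
\[
I=\begin{cases}
[a,b] & \text{if } \rho(b)=b=\sigma(b),\\
\{t\in[a,b]:\sigma(t)<b\} & \text{otherwise.}
\end{cases}
\]
At such points they agree with the delta derivatives on $\mathbb{T}$ whenever the
latter exist.

\section{Main results}

Given an admissible $y_*$, we write $L_y$, $L_v$, $L_z$ for $\partial_2L[y_*]$,
$\partial_3L[y_*]$, $\partial_4L[y_*]$, and $g_y$, $g_v$ for
$\partial_2g\{y_*\}$, $\partial_3g\{y_*\}$. We put
\[
p(t)=\int_t^b L_z\,\Delta\tau,\qquad
q(t)=\int_t^b (L_y+p^\sigma g_y)\,\Delta\tau,\qquad
M=L_v+p^\sigma g_v+q .
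\]
All these functions are rd-continuous on $[a,b]$.

\subsection{Euler--Lagrange equation}
\label{sub:EL}

\begin{Theorem}[Euler--Lagrange equation for \eqref{problem}--\eqref{bc}]
\label{thm:EL}
If $y_*$ is a local extremizer of \eqref{problem}--\eqref{bc}, then $M$ is
constant on $[a,b)$. Moreover, $L_v+p^\sigma g_v$ is delta differentiable at the
points of $I$, and
\begin{equation}
\label{EL}
(L_v+p^\sigma g_v)^\Delta=L_y+p^\sigma g_y\qquad\text{on } I.
\end{equation}
\end{Theorem}

\begin{proof}
For $\eta\in C^1_{rd}(\mathbb{T},\mathbb{R})$, let
$\phi(\epsilon)=\mathcal{L}(y_*+\epsilon\eta)$ and
$\zeta(t)=\int_a^t(g_y\eta^\sigma+g_v\eta^\Delta)\Delta\tau$. For $|\epsilon|\le1$
the arguments of $g$ and $L$ stay in compact sets, on which the derivatives in
(A2) are uniformly continuous. The mean value theorem therefore gives, uniformly
on $[a,b]$, first $z=z_*+\epsilon\zeta+o(\epsilon)$ and then
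$L[y_*+\epsilon\eta]=L[y_*]+\epsilon(L_y\eta^\sigma+L_v\eta^\Delta+L_z\zeta)+o(\epsilon)$.
Hence
\begin{equation}
\label{variation}
\phi'(0)=\int_a^b\bigl(L_y\eta^\sigma+L_v\eta^\Delta+L_z\zeta\bigr)\Delta t .
\end{equation}
By the product rule,
\begin{equation}
\label{identity}
\begin{split}
(p\zeta+q\eta)^\Delta
&=-L_z\zeta+p^\sigma(g_y\eta^\sigma+g_v\eta^\Delta)
-(L_y+p^\sigma g_y)\eta^\sigma+q\eta^\Delta\\
&=M\eta^\Delta-\bigl(L_y\eta^\sigma+L_v\eta^\Delta+L_z\zeta\bigr).
\end{split}
\end{equation}
Since $p(b)=q(b)=\zeta(a)=0$, integration yields
\begin{equation}
\label{gradient}
\phi'(0)=\int_a^b M\eta^\Delta\,\Delta t+q(a)\eta(a).
\end{equation}
Now let $c=\frac{1}{b-a}\int_a^bM\,\Delta t$ and take
$\eta(t)=\int_a^t(M-c)\,\Delta\tau$. Then $\eta(a)=\eta(b)=0$, so $\phi$ has a
local extremum at $0$, and
\begin{equation}
\label{square}
0=\phi'(0)=\int_a^bM(M-c)\,\Delta t=\int_a^b(M-c)^2\,\Delta t .
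\end{equation}
The nondecreasing function $t\mapsto\int_a^t(M-c)^2\Delta\tau$ thus vanishes on
$[a,b]$, so its derivative $(M-c)^2$ vanishes on $[a,b)$. If $b\in I$, then also
$M(b)=c$, by continuity. For $t\in I$ we therefore have $L_v+p^\sigma g_v=c-q$ at
$\sigma(t)$ and at all points of $[a,b]$ near $t$. Differentiating gives \eqref{EL}.
\end{proof}

Under the additional hypotheses of \cite{MT}, Theorem~\ref{thm:EL} takes the form
stated there.

\begin{Cor}[cf.\ {\cite[Theorem~4]{MT}}]
\label{cor:MT}
Let $y_*$ be a local extremizer of \eqref{problem}--\eqref{bc}, and suppose that
$\sigma$ and $\partial_3L[y_*]$ are delta differentiable. Then
\begin{multline}
\label{MTeq}
\partial_2L[y_*](t)-\frac{\Delta}{\Delta t}\partial_3L[y_*](t)
+\partial_2g\{y_*\}(t)\int_{\sigma(t)}^b\partial_4L[y_*](\tau)\Delta\tau\\
-\frac{\Delta}{\Delta t}\left(\partial_3g\{y_*\}(t)
\int_{\sigma(t)}^b\partial_4L[y_*](\tau)\Delta\tau\right)=0
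\end{multline}
for all $t\in[a,b]^\kappa$ if $b$ is left-dense, and for all
$t\in[a,b]^\kappa\setminus\{\rho(b)\}$ if $b$ is left-scattered.
\end{Cor}

\begin{proof}
If $b$ is left-dense, then $t\le\sigma(t)<b$ for $t<b$, and the continuity of
$\sigma$ gives $\sigma(b)=b$. Thus $I=[a,b]=[a,b]^\kappa$. If $b$ is
left-scattered, then $I=[a,\rho(b))=[a,b]^\kappa\setminus\{\rho(b)\}$. Since $L_v$
is delta differentiable, the derivative in \eqref{EL} splits into two, which is
\eqref{MTeq}.
\end{proof}

\begin{Remark}
The constancy of $M$ is the delta-integral form of the equation, stated without
proof in \cite[Remark~6]{MT}. By \eqref{gradient}, it implies in turn that
$\phi'(0)=0$ whenever $\eta(a)=\eta(b)=0$. So Theorem~\ref{thm:EL} extracts all
the information contained in the first variation.
\end{Remark}

\begin{Remark}
Assumption (A2) enters the proof only through \eqref{variation} and the
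rd-continuity of $L_y$, $L_v$, $L_z$, $g_y$, $g_v$. Any other hypothesis that
guarantees these two properties may replace it.
\end{Remark}

\subsection{Natural boundary conditions}
\label{sub:nat}

Formula \eqref{gradient} holds for every $\eta$, so it also covers free endpoints.

\begin{Theorem}[Natural boundary conditions for \eqref{problem}]
Let $y_*$ be a local extremizer of \eqref{problem} with one or both of the
conditions \eqref{bc} omitted. Then the conclusions of Theorem~\ref{thm:EL} hold,
and
\begin{enumerate}
\item if $y(a)$ is free, then $(L_v+p^\sigma g_v)(a)=0$;
\item if $y(b)$ is free, then $M=0$ on $[a,b)$. In particular, $L_v(b)=0$ if
$\rho(b)=b=\sigma(b)$, and $(L_v+\mu L_y)(\rho(b))=0$ if $\rho(b)<b$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:EL} applies because $y_*$ is an extremizer among the functions
with the same end values. With $M=c$ on $[a,b)$, formula \eqref{gradient} becomes
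\[
\phi'(0)=c\,\eta(b)-(L_v+p^\sigma g_v)(a)\,\eta(a).
\]
Take $\eta(t)=b-t$ in the first case and $\eta(t)=t-a$ in the second. For the last
two assertions, evaluate $M$ at $b$ or at $\rho(b)$, respectively, where
$p^\sigma$ vanishes.
\end{proof}

These are the conditions of \cite[Theorem~7]{MT}, except when $b$ is
left-scattered. In that case the condition at $b$ given there has to be replaced
by the one above, which agrees with \cite[Corollary~1]{FT} for the basic problem.

\subsection{Isoperimetric problem}
\label{sub:iso}

Let $F$ satisfy the same assumptions as $L$, and add to
\eqref{problem}--\eqref{bc} the constraint
\begin{equation}
\label{iso}
\mathcal{J}(y)=\int_a^bF[y](t)\,\Delta t=\gamma .
\end{equation}
We combine the classical inverse function argument for multipliers with one
variation for each functional.

\begin{Theorem}[cf.\ {\cite[Theorems~11 and~12]{MT}}]
If $y_*$ is a local extremizer of \eqref{problem}, \eqref{bc}, \eqref{iso}, then
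there is $(\lambda_0,\lambda)\ne(0,0)$ such that the conclusions of
Theorem~\ref{thm:EL} hold with $H=\lambda_0L-\lambda F$ in place of $L$. If $y_*$
does not satisfy \eqref{EL} with $F$ in place of $L$, one can take $\lambda_0=1$.
\end{Theorem}

\begin{proof}
Let $m_1$ and $m_2$ be the functions $M-c$ formed from $L$ and from $F$, and let
$\eta_i(t)=\int_a^tm_i\,\Delta\tau$. The map
\[
(\epsilon_1,\epsilon_2)\mapsto
(\mathcal{L},\mathcal{J})(y_*+\epsilon_1\eta_1+\epsilon_2\eta_2)
\]
is of class $C^1$, by \eqref{variation} applied along the perturbed functions and
by (A2). By \eqref{gradient}, its Jacobian at the origin is the Gram matrix
$\bigl(\int_a^bm_im_j\,\Delta t\bigr)_{i,j}$. If this matrix were invertible, the
inverse function theorem would give functions arbitrarily close to $y_*$,
satisfying \eqref{bc} and \eqref{iso}, with values of $\mathcal{L}$ on both sides
of $\mathcal{L}(y_*)$. So it has a null vector $(\lambda_0,-\lambda)\neq(0,0)$, and
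\[
\int_a^b(\lambda_0m_1-\lambda m_2)^2\,\Delta t=0 .
\]
Since $M-c$ depends linearly on the Lagrangian, this is \eqref{square} for $H$,
and we conclude as before. Finally, if $\lambda_0=0$, then $y_*$ satisfies
\eqref{EL} for $F$; otherwise we may divide by $\lambda_0$.
\end{proof}

\section{Examples}
\label{sec:ex}

The first example shows that the point $\rho(b)$ cannot be included in
Corollary~\ref{cor:MT}.

\begin{Ex}
Let $\mathbb{T}=\mathbb{Z}$, $a=0$, $b=2$, $\alpha=0$, $\beta=1$, $g=0$ and
$L(t,y,v,z)=y^2$. All the hypotheses of \cite{MT} hold. Since
$\mathcal{L}(y)=y(1)^2+1$, the minimizers are the functions that satisfy
\eqref{bc} and $y(1)=0$. Equation \eqref{MTeq} reads $2y_*(t+1)=0$. It holds at
$t=0$, but at $t=1\in[0,2]^\kappa$ it says $2=0$. The integral form is satisfied,
with $M(0)=M(1)=2$.
\end{Ex}

The extra point in \cite{MT} comes from the fundamental lemma
\cite[Lemma~3]{MT}, which fails at $\rho(b)$ when $b$ is left-scattered: every
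variation has $\eta^\sigma(\rho(b))=\eta(b)=0$. The same point is left out in the
usual statement for the basic problem \cite[Theorem~1]{FT}.

The second example explains why continuity in (A2) is taken jointly.

\begin{Ex}
\label{ex:cont}
Let $\mathbb{T}=\mathbb{R}$, $[a,b]=[0,1]$, $\alpha=\beta=0$, $g=0$, and
\[
L(t,y,v,z)=\begin{cases}
y\,(1-t^2/y^2)^2 & \text{if } |y|>|t|,\\
0 & \text{if } |y|\le |t|.
\end{cases}
\]
Then $L$ is continuous, and it is of class $C^1$ in $(y,v,z)$ for each fixed $t$.
If $y(0)=0$ and $\|y\|<1$, then $|y(t)|\le t$ on $[0,1]$, so $\mathcal{L}(y)=0$.
Thus $y_*=0$ is a local minimizer. However, $L(0,y,v,z)=y$, so the left-hand side
of \eqref{MTeq} equals $1$ at $t=0$.
\end{Ex}

\end{document}
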